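# The Cost of Computing Several Joint Beliefs in Bayesian Networks with Sums and Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor tree returns one chosen joint belief and all single-variable beliefs for a constant multiple of the cost of that joint alone. We show that this economy does not extend to several joints, for programs that only add and multiply nonnegative numbers. We give a network with $m\ge14w$ tables, treewidth $w$ and $b$ states per variable in which $Q\le m/7$ specified two-variable joints need $\Theta(m\min\{Qb^{w+2},b^{2w+1}\})$ multiplications. Separate factorings are therefore optimal, up to a constant, until the exponent has doubled. For large $m$, a subquadratic precomputation still leaves some three-variable joint needing more than $b^{2w}/2$ multiplications. Variable propagation can also double the exponent, whichever fixed junction tree it uses. Conversely, in every network of treewidth $w$, a precomputation near-linear in $m$ lets any joint be assembled from $2^{O(w)}\log m$ stored tables per target variable, with at most twice the optimal exponent for that joint. Throughout we count arithmetic operations and not the cost of planning them.

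## 1 Overview

Symbolic Probabilistic Inference [LD94] computes the joint belief in a target set of variables by multiplying the tables of a Bayesian network in a well chosen order. Bloemeke and Valtorta [BV98] proved that choosing the best order is NP-hard. They also arranged the order as a *factor tree*, in which a second pass yields every single-variable belief at constant overhead. The second pass can be viewed as differentiation [BS83] [Dar03].

Their method serves one target, fixed in advance. For a further target one may factor again, or carry its variables through the existing tree. The latter is called variable propagation [Jen96], and [BV98] regard its extra cost as unpredictable. We ask whether a better hybrid could serve many targets as cheaply as theirs serves one.

Earlier work on this question is mainly algorithmic. Delcher et al. [DGKP96] rebalance the tree to obtain logarithmic query time. Kanagal and Deshpande [KD09] and Ciaperoni et al. [CAGM22] store shortcut tables that span parts of a junction tree. Such tables can have twice as many variables as a clique, and we know of no earlier proof that this expense is necessary. Three kinds of lower bound come closest:

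- Bodlaender and Hagerup [BH98] show that small diameter can force a tree decomposition to be two or three times wider than optimal. This concerns a single tree.
- Lower bounds for range queries [Yao82] treat a product of tables as one operation, whatever its size.
- Monotone bounds for a single sum of products [JS82] [KPR22] give exponents no larger than that of an optimal factoring.

Sections 2 and 3 define the model, which excludes subtraction and division. In sections 4 to 7 we prove that in this model several joints can force the exponent to double, even if each has only two or three variables. Section 8 shows that the worst case of variable propagation is also a doubling, and determines how little a large collection of trees helps. Sections 9 to 11 give an algorithm which shows that doubling suffices for targets of every size.

## 2 Factorings and Junction Trees

After evidence $e$ is entered, a network is a list of tables $f_1,\dots,f_m$ with scopes $S_1,\dots,S_m$. Each variable has $b\ge2$ states. The *joint* of a target set $T$ is the table

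$$P(T=\tau,\,e)=\sum_{x:\;x_T=\tau}\ \prod_{t=1}^m f_t(x_{S_t}). \tag{1}$$

Any list of scopes arises from a Bayesian network. Make the variables independent uniform roots, and for each $t$ add an observed binary finding with parents $S_t$ and likelihood $f_t$. The entries of the $f_t$ are then free parameters in $[0,1]$. The priors contribute a constant factor to (1), which we omit. Treewidth always refers to the unobserved variables.

For a set $I$ of tables, $\mathrm{var}(I)$ is the union of their scopes. The *boundary* $\partial I$ consists of the variables of $I$ that also occur in a table outside $I$. The other variables of $I$ are *interior*. The graph $G_I$ on $\mathrm{var}(I)$ joins two variables if they share a table of $I$.

A *junction tree* has a set of variables $\beta(t)$, called a bag, at each node $t$. Every scope lies in some bag, and the bags containing any one variable form a subtree.

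**Definition 1 (Optimal Dimension)** *$k(T)$ is the least $d$ such that some junction tree has all bags of size at most $d$ and has a bag containing $T$.*

Thus $k(\emptyset)$ is the treewidth plus one, and $\max\{k(\emptyset),|T|\}\le k(T)\le k(\emptyset)+|T|$. Multiplying tables in pairs toward the bag that contains $T$, and summing out variables on the way, computes (1) in $O(mb^{k(T)})$ operations.

## 3 Sum-Product Programs

**Definition 2 (Sum-Product Program)** *A sum-product program is a circuit of binary addition and multiplication gates. Its inputs are the table entries, their complements $1-f_t(\cdot)$, and nonnegative constants. It must output all entries of the requested joints for all values of the tables.*

Factor trees, variable elimination, Shenoy–Shafer propagation and conditioning are all of this form, with any amount of caching. A program need not follow any tree, and it may treat different entries of a table in different ways.

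**Definition 3 (Two-Stage Program)** *A two-stage program has one common stage, and a query stage for each target. A query stage may read the inputs and all gates of the common stage.*

## 4 The Band Network

Fix $w\ge1$ and $h\ge2w$, and put $m=7h$. The *band network* has variables $X_1,\dots,X_{m+w}$ and scopes

$$S_t=\{X_t,X_{t+1},\dots,X_{t+w}\},\qquad 1\le t\le m .$$

It has treewidth $w$. A factor tree finds all single beliefs in $O(mb^{w+1})$ operations, and any one two-variable joint in $O(mb^{w+2})$. Call an index *left* if it is in $(h,2h]$, *middle* if it is in $(3h,4h]$, and *right* if it is in $(5h,6h]$.

**Theorem 1 (Several Joints)** *Take any $Q\ge1$ disjoint targets $\{X_a,X_c\}$ in the band network, each with $a$ left and $c$ right. Every sum-product program for their joints has at least*

$$\frac{m}{154}\,\min\{Q\,b^{w+2},\ b^{2w+1}\}$$

*multiplications. This is tight up to an absolute constant.*

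For example, take binary variables, $Q=2^{w-1}$ and $h\ge\max\{Q,2w\}$. Any one of the joints, together with all single beliefs, costs $O(m2^w)$. The $Q$ joints together cost $\Omega(m4^w)$.

With three variables per target, the doubling affects the cost of a single query.

**Theorem 2 (Cost per Query)** *Let $h\ge2wb^w$. Suppose that a two-stage program for the band network answers every target $\{X_a,X_y,X_c\}$ with $a$ left, $y$ middle and $c$ right. If each query stage has at most $b^{2w}/2$ multiplications, then the common stage has at least $h^2/(12w^2)$.*

Evidence is not essential to either theorem. One may leave the findings unobserved, compute their conjunction by a chain of nodes, and add the last node to each target. The polynomials (1) then occur among the prior joints, and the treewidth rises by only a constant.

## 5 Reduction to Factor Trees

The arguments of this section adapt the method of Jerrum and Snir [JS82] to programs with many outputs. We regard each gate as a polynomial in the table entries.

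**Lemma 1 (Removal of Complements)** *Without adding multiplications to any stage, we may assume that no complement is used, no gate is zero, and every gate feeds an output.*

By induction, each nonzero gate has a lowest-degree homogeneous part with positive coefficients. The lowest part of a product is the product of the lowest parts. The lowest part of a sum comes from its inputs of least degree. So replace each complement by 1, and at each addition discard an input that is zero or whose lowest part has the larger degree. Every gate now computes its former lowest part. The outputs (1) are homogeneous, so they are unchanged. Finally delete the zero and unused gates. □

**Lemma 2 (Fixed Variables)** *Let $g$ feed an output for the target $T$. There is a set $I(g)$ of tables such that each monomial of $g$ is the product of one entry from each table of $I(g)$, given by an assignment to $\mathrm{var}(I(g))$. Let $F(g)$ be the set of variables on which all these assignments agree. Then*

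$$F(g)\supseteq\partial I(g)\cup\bigl(T\cap\mathrm{var}(I(g))\bigr).$$

*If $g=g_1g_2$, then $I(g)$ is the disjoint union of $I(g_1)$ and $I(g_2)$, and $F(g)\supseteq F(g_1)\cup F(g_2)$.*

Nothing cancels. Hence there is one monomial $\mu$ whose product with every monomial of $g$ is a monomial of a fixed output $P(T=\tau,e)$. Let $I(g)$ be the set of tables absent from $\mu$. Then $\mu$ fixes the values on $\partial I(g)$, and $\tau$ fixes those on $T$. The statement about products follows because every product of a monomial of $g_1$ and a monomial of $g_2$ occurs in $g$. □

Now take an assignment $x$ to all variables and a target $T$. Trace the monomial of $x$ backward from the output $P(T=x_T,e)$. At an addition follow the first input containing the current monomial, and at a multiplication follow both inputs. After skipping additions and multiplications by constants, we obtain a binary tree whose leaves are the $m$ tables. We call it the *factor tree of $T$ at $x$*. Its internal nodes are distinct multiplication gates, and the leaves below $g$ are $I(g)$.

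Say that $x$ *uses* $g$ if $g$ is in the factor tree at $x$ of some target. Give $g$ the *weight* $b^{|F(g)|}$.

**Lemma 3 (Average Weight)** *A uniformly random $x$ uses $g$ with probability at most $b^{-|F(g)|}$. Hence, in any set of $N$ multiplication gates, the expected total weight of the used gates is at most $N$.*

If $x$ uses $g$, then $x$ takes the fixed values of $g$ on $F(g)$. □

In the band network we identify tables with their indices. A *cut* of $I$ is an index $t<m$ such that exactly one of $t,t+1$ is in $I$. It puts the $w$ variables $X_{t+1},\dots,X_{t+w}$ in $\partial I$.

## 6 Proof of Theorem 1

By Lemma 3, fix an $x$ whose used gates have total weight at most the number of multiplications. We bound this weight from below.

Consider the factor tree at $x$ of one target $\{X_a,X_c\}$. Call a node *anchored* if one of its tables contains $X_a$ or $X_c$, and *free* otherwise. Call table $t$ *inner* if $a<t<c-w$. A free node contains neither table $a$ nor table $c-w$. All $h$ middle tables are inner and free.

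**Lemma 4 (Free Subtrees)** *The gates in a free subtree with $s$ inner tables have total weight at least $(s-w)\,b^{2w+1}$.*

Let $g=g_1g_2$ be a gate of the subtree, and let $I(g_i)$ have $s_i$ inner tables, with $s_1+s_2\ge1$. We claim that

$$|F(g)|\ge w+\min(s_1,w)+\min(s_2,w). \tag{2}$$

Let $t$ be one of the first $\min(s_i,w)$ inner tables of $I(g_i)$. The variable $X_t$ occurs in tables $t-w,\dots,t$. If these were all in $I(g_i)$, they would all be inner, because table $a$ is excluded. Then $t$ would have $w$ inner predecessors in $I(g_i)$, contrary to its choice. So $X_t\in\partial I(g_i)\subseteq F(g)$. Also, the last inner table $r$ of $I(g)$ is a cut of $I(g)$, which contributes $X_{r+1},\dots,X_{r+w}$. All these variables are distinct, proving (2).

Put $\psi(s)=s-\min(s,w)$ and $\Delta_g=\psi(s_1+s_2)-\psi(s_1)-\psi(s_2)$. If $\Delta_g>0$, then $s_1+s_2>w$ and $\Delta_g=\min(s_1,w)+\min(s_2,w)-w$. By (2), the weight of $g$ is then at least $b^{2w+\Delta_g}\ge\Delta_g\,b^{2w+1}$. Since $\psi$ vanishes at leaves, the $\Delta_g$ sum to $\psi(s)\ge s-w$. □

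A gate may be anchored in the trees of several targets. If there are $j$ such targets, give each a *share* of $1/j$ of its weight. The targets are disjoint, so by Lemma 2 the set $F(g)$ contains at least $j$ target variables.

**Lemma 5 (Anchored Gates)** *Let $J$ be a maximal free subtree with $s\le2w$ inner tables, at least one of them middle. The target's share of the parent $g$ of $J$ is at least $s\,b^{w+2}/11$.*

Let $p$ and $r$ be the first and last inner tables of $J$. Both $p-1$ and $r$ are cuts of $J$. So $F(g)$ contains $X_p,\dots,X_{p+w-1}$ and $X_{r+1},\dots,X_{r+w}$.

Suppose first that $r-p<w$. These two ranges together have at least $w+s$ variables. Their indices lie in $(2h,5h]$, so none belongs to any target. Hence $|F(g)|\ge w+s+j$, and the share is at least

$$b^{w+s+j}/j\ \ge\ b^{w+s+1}\ \ge\ s\,b^{w+2}.$$

Otherwise the two ranges are disjoint. The set $F(g)$ also contains $X_a$ or $X_c$, neither of which occurs in $J$. Thus $|F(g)|\ge2w+1$. Since $j\le|F(g)|$, the share is at least $b^{2w+1}/(2w+1)$. This is at least $2w\,b^{w+2}/11$, because $11\cdot2^{w-1}\ge2w(2w+1)$ for all $w\ge1$. □

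In each target's tree, the maximal free subtrees partition the middle tables. Call such a subtree *large* if it has more than $2w$ inner tables. There are two cases.

1. For some target, at least $h/2$ middle tables lie in large subtrees. A large subtree has $s-w\ge s/2$, so Lemma 4 gives total weight at least $hb^{2w+1}/4$.
2. For every target, at least $h/2$ middle tables lie in subtrees that are not large. An anchored gate has at most one free child, so these subtrees have distinct parents. By Lemma 5 each target has shares totalling at least $hb^{w+2}/22$. The total weight is at least $Qhb^{w+2}/22$.

As $h=m/7$, this proves the lower bound.

For tightness, separate factorings cost $O(Qmb^{w+2})$. Alternatively, condition on $X_{3h+1},\dots,X_{3h+w}$, which separates the left variables from the right ones. For each of the $b^w$ assignments, find all single beliefs on each side in $O(mb^{w+1})$ operations. Each joint is then a sum of products costing $O(b^{w+2})$. Since $Q\le h$, the total is $O(mb^{2w+1})$. □

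## 7 Proof of Theorem 2

Choose $a$, $y$, $c$ and $x$ uniformly and independently, and consider the factor tree of the target at $x$. By Lemma 3 and Markov's inequality, with probability at least $1/2$ its query-stage gates have total weight below $b^{2w}$. Assume that this event occurs.

Every gate of a factor tree has $|F(g)|\ge w$, because the table set of either child has a cut. So the tree has fewer than $b^w$ query-stage gates, and each has $|F(g)|<2w$. The maximal subtrees without query-stage gates partition the tables into at most $b^w$ sets, which we call *parts*.

A part $I$ other than the set of all tables has a query-stage parent, so $|\partial I|<2w$. Its cuts therefore lie in $[u,u+w)$, where $u$ is the first cut. Membership in $I$ is constant on $[1,u]$ and on $[u+w,m]$. In particular, a part containing neither table 1 nor table $m$ has fewer than $w$ tables.

It follows that some table $t$ with $y\le t<y+wb^w$ lies in a part $I$ that contains table 1 or table $m$. This part has more than one table, so its top node $g$ is a multiplication of the common stage. Put $\Lambda=2wb^w\le h$. We claim that

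$$\bigl(X_a\in F(g)\text{ or }X_c\in F(g)\bigr)\quad\text{and}\quad\bigl(X_y\in F(g)\text{ or }|y-u|\le\Lambda\bigr). \tag{3}$$

By Lemma 2, a target variable $X_i$ is in $F(g)$ whenever $i\in I$. So (3) holds if $I$ is the set of all tables. Otherwise there are three cases.

- If $t\le u$, then $I\supseteq[1,u]$, which contains $a$ and $y$.
- If $t\ge u+w$, then $I\supseteq[u+w,m]$, which contains $c$. Either this interval contains $y$, or $y<u+w\le t$ and so $|y-u|\le\Lambda$.
- If $u<t<u+w$, then $|y-u|\le\Lambda$, $a\le u$ and $c\ge u+w$. Since $I$ contains 1 or $m$, it contains $a$ or $c$.

Now fix a common-stage gate $g$ with $\phi=|F(g)|\ge w$. It determines $u$. The probability that $x$ takes its fixed values and that (3) holds is at most

$$b^{-\phi}\cdot\frac{\phi}{h}\cdot\frac{\phi+2\Lambda+1}{h}\ \le\ \frac{6w^2}{h^2}.$$

Here we used $\phi^2b^{-\phi}\le9/8$ and $\phi b^{-\phi}\le wb^{-w}\le1/2$. With probability at least $1/2$ some gate has this property, so there are at least $h^2/(12w^2)$ such gates. □

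## 8 Variable Propagation

We next allow a whole pass over the network for each target, but require the tree to be chosen before the target is known.

**Definition 4 (Propagation Dimension)** *Root a junction tree, and add to each bag the variables of $T$ that occur in bags below it. The propagation dimension of $T$ is the size of the largest resulting bag, minimized over the choice of root.*

Variable propagation forms a table on each enlarged bag. Reusing a factor tree, with its root moved to any edge, is a special case. For this, put a node on each edge and let each internal bag hold the variables shared between branches. The resulting tree has fewer than $4m$ nodes.

The *strand network* has $n=\ell L$ variables $X_{i,p}$, with $1\le i\le\ell$ and $1\le p\le L$, where $\ell,L\ge2$. It has a table on each pair $\{X_{i,p},X_{i,p+1}\}$, one on the first column $\{X_{i,1}\}_i$, and one on the last column $\{X_{i,L}\}_i$. Thus $m\le n$. The variables with a given $i$ form a *strand*.

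**Theorem 3 (Fixed Trees)**

*(a) In any network with $n$ variables, there are at most $(n+1)^j$ junction trees such that each $T$ has propagation dimension at most $k(T)+\max\{0,|T|-j\}$ on one of them.*

*(b) Let $1\le j\le\ell$ and $4nM\binom{\ell}{j}<L^j$. Take any $M$ junction trees of the strand network, each with at most $4n$ nodes. Some target $T$ with $|T|=\ell$ and $k(T)\le\ell+1$ has propagation dimension at least $2\ell-j+1$ on all of them.*

For (a), keep an optimal tree for each target $T'$ of at most $j$ variables. Given $T$, choose $T'\subseteq T$ as large as possible and root its tree at a bag containing $T'$. Only $T\setminus T'$ enlarges the bags, and $k(T')\le k(T)$.

For (b), let $T$ consist of one uniformly random variable $v_i$ from each strand. We can move from the first column to $T$, and then to the last column, advancing one strand by one step at a time. Hence $k(T)\le\ell+1$.

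Fix one of the trees and a root. Choose bags containing the first and the last column. Let $t$ be the node nearest the root on the path between them, so that both lie in the subtree of $t$. The bag $\beta(t)$ meets every strand.

If $v_i$ occurs in the subtree of $t$, then the enlarged bag contains $v_i$. If it does not, then $\beta(t)$ meets strand $i$ both before and after $v_i$. So the enlarged bag has two variables of strand $i$, unless $\beta(t)$ meets that strand in exactly $\{v_i\}$.

For a given node, this exception occurs on at least $j$ strands with probability at most $\binom{\ell}{j}L^{-j}$. There are at most $4nM$ nodes in all. Hence for some $T$ every node has at most $j-1$ exceptions. □

With $M=1$, $j=2$ and $L=2\ell^3$, every fixed tree spends at least $b^{2\ell-1}$ operations on some target whose own factoring costs $O(\ell^4b^{\ell+1})$. By (a) with $j=0$, the exponent never more than doubles. For fixed $\ell$, the two parts also show that each further factor of $n$ in the number of trees saves one variable, up to a constant offset.

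## 9 Stored Tables

We now show that doubling the exponent suffices. Write $k=k(\emptyset)$.

**Theorem 4 (All Joints)** *Every network with $m\ge2$ tables has a two-stage program whose common stage has $O(m\log m\cdot b^{2k})$ operations, and whose query stage for any nonempty $T$ has*

$$O\Bigl(|T|\log m\cdot\min\bigl\{b^{2k+|T|},\ 9^k\,b^{2k(T)}\bigr\}\Bigr)$$

*operations.*

The first term of the minimum is the known shortcut technique [KD09]. When $|T|$ and $k(T)$ are both close to $k$, it triples the exponent. The second term removes this loss in the exponent of $b$, at the price of the factor $9^k$. Its proof uses the three-way splits of Korhonen [Kor21]. The idea of storing parts whose boundaries cannot be cheaply separated comes from work on dynamic treewidth [Kor25].

**Definition 5 (Cell)** *A split of a set $Y$ of tables is a partition into three possibly empty sets, each with boundary smaller than $|\partial Y|$. A cell is a nonempty set with no split.*

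The common stage has four steps. We may assume $m\ge3$.

1. Take a junction tree with bags of size at most $k$, degree at most three and $O(m)$ nodes, with the tables attached to distinct leaves.
2. Form a hierarchy of *pieces*. A piece is a subtree joined to the rest by at most two edges, and we identify it with its tables. Begin with the whole tree. To divide a piece with more than one table, delete a centroid node. If the piece has two outside edges, also delete the node where the paths to them from the centroid diverge. No table is deleted. There remain at most five pieces, each with at most half the nodes.
3. Partition each piece into cells by repeated splitting. Always choose a split $(Y_1,Y_2,Y_3)$ minimizing $\sum_i|\partial Y_i|$.
4. For each piece and each cell, store the product of its tables with the interior variables summed out.

The hierarchy has height $O(\log m)$. The boundary of a piece lies in the separators on its two outside edges, so it has at most $2k$ variables. Each split reduces the boundary size, so a piece has at most $3^{2k}=9^k$ cells.

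Given $T$, call a piece *touched* if one of its interior variables is in $T$. The maximal untouched pieces, together with the touched pieces that consist of a single table, partition the tables. The query stage replaces each of these untouched pieces by its stored table, or by the stored tables of its cells. It then computes the joint of $T$ in the smaller network.

## 10 Correctness

An interior variable of an untouched piece, or of one of its cells, occurs nowhere else and is not in $T$. Summing it out in advance therefore preserves (1). It remains to bound the dimensions of the two stages.

**Lemma 6 (Computing Stored Tables)** *If $Y$ is a piece, or a cell from step 3, then the tables of $Y$ have a junction tree with bags of size at most $2k$, one of which contains $\partial Y$.*

For a piece, add the separator on one outside edge to all its bags. A bag at the other outside edge, if there is one, then contains $\partial Y$.

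For cells, let $H_Y$ be $G_Y$ with $\partial Y$ made a clique. Taking minors does not increase treewidth, and every clique lies in a bag. So it suffices to show that $H_{Y_1}$ is a minor of $H_Y$ for each split chosen in step 3. The same then holds for $Y_2$ and $Y_3$ by symmetry.

First we show that $|\partial W|\ge|\partial Y_1|$ whenever $Y_1\subseteq W\subseteq Y$. Let $W$ minimize $|\partial W|$ in this range. Boundary size is symmetric and submodular, so for $i=2,3$,

$$|\partial(Y_i\setminus W)|+|\partial(W\setminus Y_i)|\le|\partial Y_i|+|\partial W|.$$

Since $Y_1\subseteq W\setminus Y_i\subseteq Y$, this gives $|\partial(Y_i\setminus W)|\le|\partial Y_i|$. If $|\partial W|<|\partial Y_1|$, then $(W,Y_2\setminus W,Y_3\setminus W)$ would be a better split.

Next let $Z$ meet every path from $\partial Y_1$ to $\partial Y$ in $G_Y$. Form $W$ by adding to $Y_1$ the tables of $Y$ that contain a variable reachable from $\partial Y_1\setminus Z$ in $G_Y-Z$. Then $\partial W\subseteq Z$, so $|Z|\ge|\partial Y_1|$.

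By Menger's theorem there are disjoint paths from all variables of $\partial Y_1$ to $\partial Y$. None enters the interior of $Y_1$, since it could leave only through the start of another path. Contracting each path to its start makes $\partial Y_1$ a clique and gives the required minor. □

**Lemma 7 (Doubling)** *Take any disjoint cells with no interior variable in $T$, and replace each cell $Y$ by one table on $\partial Y$. The optimal dimension of $T$ in the new network is at most $2k(T)$.*

Start with an optimal junction tree for $T$ in the original network. By copying nodes and subdividing edges, assume that degrees are at most three and that adjacent bags differ in at most one variable.

Fix a cell $Y$ and a node $t$. The *branches* at $t$ are the components left by deleting $t$. The *load* of a branch is the number of variables of $\partial Y$ that occur in it but not in $\beta(t)$. Let $c_Y(t)$ be the number of interior variables of $Y$ in $\beta(t)$.

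Partition $Y$ by assigning each table to a branch with a bag containing its scope. Tables inside $\beta(t)$ may be assigned arbitrarily. The part for a branch of load $z$ has boundary size at most $|\partial Y\cap\beta(t)|+z+c_Y(t)$. Some part has boundary size at least $|\partial Y|$, because $Y$ is a cell. Hence

$$\text{total load at }t\ -\ \text{largest load at }t\ \le\ c_Y(t). \tag{4}$$

Let $t$ point to a branch that has more than half the total load, if there is one. Adjacent nodes $t,t'$ cannot point to each other. To see this, assume $\beta(t')\subseteq\beta(t)$. At $t$, let the branch toward $t'$ have load $\rho$ and the others total load $\lambda$. At $t'$, the branch toward $t$ has load at most $\lambda+1$ and the others total $\rho$. The integer inequalities $\rho>\lambda$ and $\lambda+1>\rho$ are incompatible.

Following pointers therefore leads to a node $t_Y$ with no pointer. By (4), its total load is at most $2c_Y(t_Y)$.

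Extend each variable of $\partial Y$ along the path from its bags to $t_Y$. This adds at most $2c_Y(t_Y)$ variables at $t_Y$. At another node $t$, it adds the load $A$ of the branches not containing $t_Y$. Now $A$ is at most the load at $t_Y$ of the branch toward $t$. That is at most the total of the other loads at $t_Y$, which in turn is at most the load at $t$ of the branch toward $t_Y$. So this last branch has the largest load at $t$, and (4) gives $A\le c_Y(t)$.

Do this for every cell, always measuring loads in the original tree, and delete all interior variables of the cells. The result is a junction tree of the new network, and one bag still contains $T$. The interiors are disjoint, so the bag at $t$ has size at most

$$|\beta(t)|-\sum_Yc_Y(t)+2\sum_Yc_Y(t)\ \le\ 2|\beta(t)|.$$

□

## 11 Time Complexity

**Common stage.** By Lemma 6, the stored table for $Y$ costs $O(|Y|\,b^{2k})$ operations. The pieces on one level of the hierarchy are disjoint, and so are their cells. The total is $O(m\log m\cdot b^{2k})$.

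**Query stage.** The pieces in which a given variable is interior form a chain. So $O(|T|\log m)$ pieces are touched, and there are $O(|T|\log m)$ maximal untouched pieces.

1. If we use the tables of the pieces, contract each maximal untouched piece to one node whose bag is the union of its outside separators. Then add $T$ to every bag. The dimension is at most $2k+|T|$.
2. If we use the tables of the cells, there are $O(9^k|T|\log m)$ tables. By Lemma 7 the dimension is at most $2k(T)$.

Taking the cheaper alternative proves Theorem 4. □

Neither factor of 2 can be reduced. The band network has $k=w+1$, and $k(T)\le w+4$ for the targets of section 4. Fix $b$ and $w$, and suppose that every pair is answered with $o(m)$ query operations. Theorem 1 with $Q=b^{w-1}$ then forces $\Omega(mb^{2w+1})$ common operations. Theorem 2 shows that a common stage of size $o(m^2/w^2)$ forces more than $b^{2w}/2$ query operations for some triple. For fixed $b$ and targets of three variables, both stages of Theorem 4 are thus within a factor $O(\log m)$ of these lower bounds.

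## 12 Conclusions

The hybrid algorithm of [BV98] obtains one joint and all single beliefs at constant overhead. We proved that no sum-product program can do the same for many joints. In the band network, separate factorings are optimal up to a constant until the exponent doubles. Reusing a fixed tree can double the exponent as well. On the other hand, twice the optimal exponent of $b$ suffices for every target, with a near-linear precomputation and a query cost logarithmic in the number of tables.

Three questions remain.

1. Can subtraction or division avoid the doubling? Our lower bounds do not cover them, and they concern the unnormalized joints (1).
2. Can the factor $9^k$ in Theorem 4 be removed? It matters for large targets when $b$ is small.
3. How quickly can the query stage be planned? The order of multiplication in the smaller network depends on the target, and we have not counted the cost of finding it.
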